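\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Dimension-Free Littlewood-Offord Bounds]{Dimension-Free Littlewood-Offord Bounds for Markov Chains with a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\eps_1,\ldots,\eps_n$ be unbiased signs read from a finite stationary Markov chain whose transition matrix has norm at most $\lambda<1$ on mean-zero functions, and let $\gamma=(1-\lambda)/(1+\lambda)$.
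We show that for vectors $v_1,\ldots,v_n\in\R^d$ of length at least $1$, the sum $\eps_1v_1+\cdots+\eps_nv_n$ falls in a given closed Euclidean ball of radius $R$ with probability at most $3(R+1)/\sqrt{\gamma n}$.
This removes the dimension from a bound of Rao, as he asked, and has the optimal order in every parameter.
For fixed $R$ and $\gamma n\to\infty$, the largest possible probability is $(\lfloor R\rfloor+1+o(1))\sqrt{2/(\pi\gamma n)}$, uniformly in $d$.
For fixed $\lambda$ and $R$, the same formula holds in every Banach space of finite cotype, and it holds in every normed space if $R<1$ and the chain is reversible.
The last statement is an asymptotic form of Kleitman's theorem, and we show that it is false without reversibility.
\end{abstract}

\maketitle

\section{Introduction}

Given vectors $v_1,\ldots,v_n$ of norm at least $1$ and random signs $\eps_1,\ldots,\eps_n$, the Littlewood-Offord problem~\cite{LO43} is to determine how large the probability
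\begin{equation}\label{eq:main}
\Pr[\|\eps_1v_1+\cdots+\eps_nv_n-x_0\|\le R]
\end{equation}
can be.
When the signs are independent and unbiased, Erd\H{o}s~\cite{E45} solved the problem on the real line.
For $R<1$ the answer is $\binom{n}{\lfloor n/2\rfloor}2^{-n}$, and an argument of Kleitman~\cite{K70} gives the same answer in every normed space.
For any fixed radius, Frankl and F\"uredi~\cite{FF88} showed that in a Euclidean space of fixed dimension the maximum is $(\lfloor R\rfloor+1+o(1))\sqrt{2/(\pi n)}$.
A Fourier-analytic proof was later given by Tao and Vu~\cite{TV12}.

This paper concerns signs that are produced by a Markov chain, a version of the problem introduced by Rao~\cite{R21}.
We use his setting, except that reversibility is assumed only where we say so.

\begin{setting}\label{setting}
Let $Y_1,Y_2,\ldots$ be a stationary Markov chain on a finite state space, with transition matrix $A$ and stationary distribution $\mu$.
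Write $E_\mu$ for the matrix with entries $(E_\mu)_{xy}=\mu_y$, and suppose that $\|A-E_\mu\|_{L_2(\mu)\to L_2(\mu)}\le\lambda<1$.
Let $\eps_j=f_j(Y_j)$, where each $f_j$ takes values in $\{-1,1\}$ and has mean zero under $\mu$.
Finally, put
\[
\gamma=\frac{1-\lambda}{1+\lambda}.
\]
\end{setting}

For reversible chains and the Euclidean norm on $\R^d$, Rao bounded Eq.~\eqref{eq:main} by
\begin{equation}\label{eq:rao}
\frac{CR\sqrt d}{(1-\lambda)\sqrt n}
\end{equation}
when $R$ is at least a constant multiple of $1/\sqrt d$, and he asked whether the dimension can be removed.
We know of no later improvement in this generality.
For other dependent signs, the scalar problem has been studied for Curie-Weiss and Ising models~\cite{CP24,C24}.
For independent summands, dimension-free bounds in Hilbert space go back at least to Siegel~\cite{S82}.

Our first theorem removes the dimension, replaces $1-\lambda$ by its square root, and identifies the leading constant.
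We write $|\cdot|$ for the Euclidean norm.

\begin{theorem}\label{thm:euclid}
In Setting~\ref{setting}, let $v_1,\ldots,v_n\in\R^d$ satisfy $|v_j|\ge1$, and let $x_0\in\R^d$ and $R\ge0$.
Then
\begin{equation}\label{eq:order}
\Pr[|\eps_1v_1+\cdots+\eps_nv_n-x_0|\le R]\le\frac{3(R+1)}{\sqrt{\gamma n}}.
\end{equation}
Moreover, for a constant $C_R$ that depends only on $R$,
\begin{equation}\label{eq:sharp}
\Pr[|\eps_1v_1+\cdots+\eps_nv_n-x_0|\le R]\le\left(\lfloor R\rfloor+1+\frac{C_R}{(\gamma n)^{1/5}}\right)\sqrt{\frac{2}{\pi\gamma n}}.
\end{equation}
\end{theorem}

Both bounds are matched by a reversible chain on two states with $v_1=\cdots=v_n$ (Remark~\ref{rem:tight}).
This example attains the minimum of $1$ and the bound in Eq.~\eqref{eq:order} up to a universal factor, for all $n$, $\lambda$ and $R$.
For fixed $R$ it attains Eq.~\eqref{eq:sharp} up to a factor $1+o(1)$ as $\gamma n\to\infty$.
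Since it is one-dimensional, it also shows that the next two theorems are asymptotically sharp.

We next turn to other norms, for which we keep $\lambda$ fixed and let $n$ grow.
All normed spaces are real.
For reversible chains, Kleitman's theorem has the following counterpart.

\begin{theorem}\label{thm:kleitman}
In Setting~\ref{setting}, suppose that the chain is reversible, and let $0\le R<1$.
Let $X$ be any normed space, let $v_1,\ldots,v_n\in X$ satisfy $\|v_j\|\ge1$, and let $x_0\in X$.
Then
\[
\Pr[\|\eps_1v_1+\cdots+\eps_nv_n-x_0\|\le R]\le(1+o(1))\sqrt{\frac{2}{\pi\gamma n}},
\]
where $o(1)$ tends to zero as $n\to\infty$ at a rate that depends only on $\lambda$ and $R$.
\end{theorem}

The standard basis of $\ell_\infty^n$ shows that the condition $R<1$ is needed.
Neither this condition nor reversibility is needed if the space has finite cotype.
Recall that $X$ has cotype $q\in[2,\infty)$ with constant $C_X$ if $(\sum_j\|y_j\|^q)^{1/q}\le C_X\E\|\sum_jr_jy_j\|$ for every finite sequence $y_j\in X$, where the $r_j$ are independent unbiased signs.
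The spaces $L_p$ with $1\le p<\infty$ are examples.

\begin{theorem}\label{thm:cotype}
In Setting~\ref{setting}, let $X$ be a Banach space of cotype $q<\infty$ with constant $C_X$.
Let $v_1,\ldots,v_n\in X$ satisfy $\|v_j\|\ge1$, and let $x_0\in X$ and $R\ge0$.
Then
\[
\Pr[\|\eps_1v_1+\cdots+\eps_nv_n-x_0\|\le R]\le(\lfloor R\rfloor+1+o(1))\sqrt{\frac{2}{\pi\gamma n}},
\]
where $o(1)$ tends to zero as $n\to\infty$ at a rate that depends only on $\lambda$, $R$, $q$ and $C_X$.
\end{theorem}

If we assume neither reversibility nor finite cotype, then Eq.~\eqref{eq:main} need not tend to zero, however small the radius is.

\begin{theorem}\label{thm:counter}
Let $X$ be a Banach space that does not have finite cotype, and let $R>0$.
There are constants $\lambda<1$ and $c>0$, and a chain as in Setting~\ref{setting} with $f_1=f_2=\cdots$, such that for every $n$ there are $x_0,v_1,\ldots,v_n\in X$ with $\|v_j\|\ge1$ and
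\[
\Pr[\|\eps_1v_1+\cdots+\eps_nv_n-x_0\|\le R]\ge c.
\]
\end{theorem}

Thus, for each $R>0$, finite cotype characterizes the Banach spaces in which a Littlewood-Offord bound holds for all chains in Setting~\ref{setting}.

Theorem~\ref{thm:euclid} follows from an estimate for the characteristic function that has the correct second-order term, together with an averaging over translates of the ball.
For general norms we condition on the event in Eq.~\eqref{eq:main} and study the covariance matrix of the signs.
Unless the event is already very unlikely, this matrix has only $O(\log n)$ small eigenvalues, and the Euclidean estimates can be applied on the corresponding eigenspace.
Cotype or reversibility then controls the remaining directions.

\subsection{Future Work}

The error term in Theorem~\ref{thm:kleitman} is not shown to be uniform as $R$ or $\lambda$ approaches $1$.
We do not know whether, for reversible chains, every open ball of radius $1$ in every normed space has probability $O(1/\sqrt{\gamma n})$.
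We also do not know the exact maximum of Eq.~\eqref{eq:main} for general $n$ and $\lambda$, even on the real line.

\section{Preliminaries}

We write $\eps=(\eps_1,\ldots,\eps_n)$, we let $e_1,\ldots,e_n$ be the standard basis of $\R^n$, and we let $g$ denote a standard Gaussian vector.
Operator norms of maps defined on $\R^n$ refer to the Euclidean norm.
We discard states of measure zero.
The chain is reversible if $\mu_xA_{xy}=\mu_yA_{yx}$ for all states $x,y$.

The proof of Theorem~\ref{thm:euclid} uses none of the results listed in this section.
The first is the Hoeffding inequality for Markov chains of Fan, Jiang and Sun~\cite[Theorem 1]{FJS21}, which in Setting~\ref{setting} states that
\begin{equation}\label{eq:hoeffding}
\E\exp(\langle a,\eps\rangle)\le\exp(|a|^2/(2\gamma))\qquad\text{for all }a\in\R^n.
\end{equation}
Taking $a=\gamma\E[\eps\mid\cB]$ and applying Jensen's inequality on an event $\cB$ gives
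\begin{equation}\label{eq:mean}
|\E[\eps\mid\cB]|^2\le\frac2\gamma\log\frac1{\Pr[\cB]}.
\end{equation}

The second is Ball's geometric form of the Brascamp-Lieb inequality~\cite{B89}, written for the Gaussian measure.

\begin{theorem}\label{thm:bl}
Let $\Pi$ be an orthogonal projection on $\R^n$, let $c_j=|\Pi e_j|^2$, and let $h:\R\to[0,1]$ be measurable.
Then
\[
\E\prod_{j=1}^nh(\langle g,\Pi e_j\rangle)\le\prod_{j:c_j>0}\left(\E\, h(\sqrt{c_j}\,g_1)^{1/c_j}\right)^{c_j}.
\]
\end{theorem}

The next two results are used only for Theorem~\ref{thm:cotype}, and in both $C$ is a universal constant.
One is Talagrand's comparison theorem, which combines the generic chaining tail bound with the majorizing measure theorem~\cite[Chapter 2]{T14}.
The other is Pisier's bound on the $K$-convexity constant~\cite[Chapter 2]{P89}.

\begin{theorem}\label{thm:talagrand}
Let $\xi$ be a random vector in $\R^n$ with $\E\exp(\langle a,\xi\rangle)\le\exp(|a|^2/2)$ for all $a$.
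For every linear map $V$ from $\R^n$ to a normed space and every $s\ge1$, we have $(\E\|V\xi\|^s)^{1/s}\le C\sqrt s\,\E\|Vg\|$.
\end{theorem}

\begin{theorem}\label{thm:pisier}
Let $n\ge2$, let $\Phi$ be a measurable map from $\R^n$ to the unit ball of a normed space of dimension at most $n$, and let $y_j=\E[g_j\Phi(g)]$.
Then $\E\|\sum_jg_jy_j\|\le C\log n$.
\end{theorem}

Finally, Theorem~\ref{thm:counter} uses a theorem of Maurey and Pisier~\cite{MP76}.

\begin{theorem}\label{thm:mp}
If a Banach space $X$ does not have finite cotype, then for every $n$ there is a linear map $J:\ell_\infty^n\to X$ with $\|y\|_\infty\le\|Jy\|\le2\|y\|_\infty$ for all $y$.
\end{theorem}

\section{The Littlewood-Offord problem in Euclidean space}

In this section the chain enters only through the following lemma, which is proved in Appendix~\ref{app:char}.
Bounds of a similar shape are known when the transition probabilities are bounded below by a multiple of the marginal distribution~\cite[Proposition 10]{MPP21}.
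Here we need only the spectral gap, and the exact constant in the exponent will matter.

\begin{lemma}\label{lem:char}
In Setting~\ref{setting}, for all $\theta_1,\ldots,\theta_n\in\R$,
\[
\Big|\E\exp\Big(\ii\sum_j\theta_j\eps_j\Big)\Big|\le\prod_j(1-\gamma\sin^2\theta_j)^{1/2}\le\exp\Big(-\frac\gamma2\sum_j\sin^2\theta_j\Big).
\]
\end{lemma}

To integrate this bound, define for $t>0$
\[
\beta(t)=\frac1\pi\int_{-\pi/2}^{\pi/2}\exp\Big(-\frac t2\sin^2\theta\Big)d\theta.
\]
The inequality $|\sin\theta|\ge2|\theta|/\pi$ and Laplace's method give, respectively,
\begin{equation}\label{eq:beta}
\beta(t)\le\sqrt{\frac{\pi}{2t}}\qquad\text{and}\qquad\beta(t)=(1+O(1/t))\sqrt{\frac2{\pi t}}.
\end{equation}

\begin{claim}\label{claim:unimodal}
If a real random variable $Z$ has a unimodal density bounded by $M$, then $\E\exp(-\frac t2\sin^2Z)\le(1+\pi M)\beta(t)$.
\end{claim}
\begin{proof}
The superlevel sets of the density $\varphi$ are intervals, and an interval of length $\ell$ contains at most $\ell/\pi+1$ points of $\theta+\pi\Z$.
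Integrating over the levels gives $\sum_k\varphi(\theta+k\pi)\le1/\pi+M$.
The claim follows because $\sin^2$ has period $\pi$.
\end{proof}

We measure concentration with a Gaussian kernel.
Its Fourier transform is a probability measure, so no factor depending on the dimension appears.
The use of H\"older's inequality below, and the statement of part (b), follow the Fourier method of Hal\'asz~\cite{H77} in the form given by Tao and Vu~\cite[Theorem 1.4]{TV12}.

\begin{lemma}\label{lem:gauss}
In Setting~\ref{setting}, let $x,w_1,\ldots,w_n\in\R^d$, let $\rho,r>0$, and let $m$ be a positive integer.
Put $G=\E\exp(-|\sum_j\eps_jw_j-x|^2/(2\rho^2))$.
\begin{enumerate}
\item[(a)] If at least $m$ of the $w_j$ have length at least $r$, then $G\le(1+\sqrt{\pi/2}\,\rho/r)\beta(\gamma m)$.
\item[(b)] If for every subspace of dimension at most one, at least $2m$ of the $w_j$ are at distance at least $r$ from it, then $G\le(1+\sqrt{\pi/2}\,\rho/r)^2\beta(\gamma m)^2$.
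\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z_j=\langle g,w_j\rangle/\rho$.
Since $\exp(-|y|^2/(2\rho^2))=\E\exp(\ii\langle g,y\rangle/\rho)$, Lemma~\ref{lem:char} gives
\begin{equation}\label{eq:gauss}
G\le\E\exp\Big(-\frac\gamma2\sum_j\sin^2Z_j\Big).
\end{equation}
For (a), keep only $m$ indices with $|w_j|\ge r$.
By H\"older's inequality, $G$ is at most the geometric mean of the $m$ numbers $\E\exp(-\frac{\gamma m}2\sin^2Z_j)$.
Each of these $Z_j$ is Gaussian with density at most $\rho/(r\sqrt{2\pi})$, so Claim~\ref{claim:unimodal} applies.

For (b), choose greedily $m$ disjoint pairs $(i,j)$ such that $|w_i|\ge r$ and $w_j$ is at distance at least $r$ from $\R w_i$.
By H\"older's inequality, it suffices to bound $\E\exp(-\frac{\gamma m}2(\sin^2Z_i+\sin^2Z_j))$ for each pair.
Given $Z_i$, the variable $Z_j$ is Gaussian with standard deviation at least $r/\rho$.
We apply Claim~\ref{claim:unimodal} first to this conditional distribution and then to $Z_i$.
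\end{proof}

Bounding the indicator of a ball by a Gaussian loses a constant factor.
To avoid this loss on the real line, we show that many translates of an interval have almost the same smoothed probability, and we place all of them under one wide Gaussian.

\begin{lemma}\label{lem:scalar}
In Setting~\ref{setting}, let $a_1,\ldots,a_n\in\R$, and suppose that $|a_j|\ge1$ for at least $m\ge1$ indices.
For all $x\in\R$ and $R\ge0$,
\[
\Pr[|\eps_1a_1+\cdots+\eps_na_n-x|\le R]\le\left(\lfloor R\rfloor+1+\frac{C_R}{(\gamma m)^{1/5}}\right)\sqrt{\frac2{\pi\gamma m}},
\]
where $C_R$ depends only on $R$.
\end{lemma}
\begin{proof}
Let $t=\gamma m$, $s=\lfloor R\rfloor+1$ and $Z=\sum_j\eps_ja_j-x$.
Implied constants depend only on $R$, and by increasing $C_R$ we may assume that $t$ is large.
Fix a smooth function $F:\R\to[0,1]$ that equals $1$ on $[-R,R]$ and vanishes outside $(-s,s)$.
Then $F(y)=\int\widehat F(\xi)e^{\ii\xi y}d\xi$ with $|\widehat F(\xi)|=O(1/(1+\xi^2))$, and it suffices to bound $\E F(Z)$.

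Take $m$ indices with $|a_j|\ge1$.
Let $I$ consist of the $\lceil mt^{-1/5}\rceil$ of them for which $|a_j|$ is smallest, and let $J$ consist of the rest.
Then $\gamma|I|\ge t^{4/5}$, and $t'=\gamma|J|$ is at least $(1-2t^{-1/5})t$.
Put $\Phi_I(\xi)=\exp(-\frac\gamma2\sum_{j\in I}\sin^2(\xi a_j))$, and define $\Phi_J$ in the same way.
By the Cauchy-Schwarz inequality and the bound $\sqrt y\,e^{-y/2}\le1$,
\[
\frac1{|I|}\sum_{j\in I}|\sin(\xi a_j)|\,\Phi_I(\xi)\le\frac1{\sqrt{\gamma|I|}}\le t^{-2/5}.
\]
H\"older's inequality and Claim~\ref{claim:unimodal}, applied to Cauchy random variables, give $\int|\widehat F|\Phi_J=O(\beta(t'))$.
Hence there is some $j\in I$ such that $a=|a_j|$ satisfies
\[
\int|\widehat F(\xi)|\,|\sin(\xi a)|\,\Phi_I(\xi)\Phi_J(\xi)\,d\xi=O(t^{-2/5}\beta(t')).
\]
Since $|e^{2\ii ka\xi}-1|\le2|k||\sin(\xi a)|$ for $k\in\Z$, Lemma~\ref{lem:char} now gives
\begin{equation}\label{eq:shift}
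\E F(Z)\le\E F(Z+2ka)+O(|k|t^{-2/5}\beta(t')).
\end{equation}

Let $K=t^{1/5}$ and $c_k=\exp(-(2|k|+s)^2/(2K^2))$.
Comparison with integrals shows that $\sum_kc_k=\sqrt{\pi/2}\,K+O(1)$ and $\sum_k|k|c_k=O(K^2)$.
Because $a\ge1$, for each $y$ there are at most $s$ integers $k$ with $F(y+2ka)\ne0$, and each of them satisfies $|y|\le(2|k|+s)a$.
Therefore
\[
\sum_kc_k\,\E F(Z+2ka)\le s\,\E\exp\Big(-\frac{Z^2}{2K^2a^2}\Big)\le s\big(1+\sqrt{\pi/2}\,K\big)\beta(t'),
\]
where the last step is Lemma~\ref{lem:gauss}(a), which applies because $|a_j|\ge a$ for all $j\in J$.
Averaging Eq.~\eqref{eq:shift} with the weights $c_k$ gives $\E F(Z)\le(s+O(t^{-1/5}))\beta(t')$, and Eq.~\eqref{eq:beta} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Let $p$ be the probability in question.
For $R>0$, Lemma~\ref{lem:gauss}(a) with $\rho=R$, $r=1$ and $m=n$ gives
\[
p\le\sqrt e\,\big(1+\sqrt{\pi/2}\,R\big)\sqrt{\frac\pi{2\gamma n}}\le\frac{3(R+1)}{\sqrt{\gamma n}}.
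\]
The case $R=0$ of Eq.~\eqref{eq:order} follows by taking a limit.

For Eq.~\eqref{eq:sharp}, we may assume that $t=\gamma n$ is large in terms of $R$.
Choose $r\in(0,1)$, depending only on $R$, with $R/(1-r)<\lfloor R\rfloor+1$, and let $m=\lceil nt^{-1/5}\rceil$.
If the $v_j$ satisfy the hypothesis of Lemma~\ref{lem:gauss}(b), then taking $\rho=R+1$ gives $p=O_R(t^{-4/5})$, which is more than enough.
Otherwise there is a unit vector $u$ with $|\langle v_j,u\rangle|\ge1-r$ for at least $n-2m$ indices.
We then apply Lemma~\ref{lem:scalar} to the numbers $\langle v_j,u\rangle/(1-r)$ with radius $R/(1-r)$.
\end{proof}

\begin{remark}\label{rem:tight}
We verify tightness using the two-state chain considered in~\cite{R21}, in which $\eps_{j+1}=-\eps_j$ with probability $(1+\lambda)/2$.
Let all $v_j$ equal one unit vector, and let $\varphi_n(\theta)=\E\exp(\ii\theta(\eps_1+\cdots+\eps_n))$.
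The matrix $A\,\mathrm{diag}(e^{\ii\theta},e^{-\ii\theta})$ has trace $(1-\lambda)\cos\theta$ and determinant $-\lambda$, so
\[
\varphi_n=(1-\lambda)\cos\theta\,\varphi_{n-1}+\lambda\varphi_{n-2},\qquad\varphi_0=1,\quad\varphi_1=\cos\theta.
\]
Starting from $n$, repeatedly and independently subtract $1$ with probability $1-\lambda$ or $2$ with probability $\lambda$, until $0$ or $1$ remains.
Let $\nu$ be the remainder plus the number of ones subtracted.
Then $\E\cos^\nu\theta$ satisfies the same recurrence, so $\eps_1+\cdots+\eps_n$ is distributed as a sum of $\nu$ independent signs.

Choose a closed interval of length $2R$ containing $\lfloor R\rfloor+1$ integers that have the parity of $n$ and are as close to zero as possible.
Given $\nu$, its probability is at least $c\min\{1,(R+1)/\sqrt{\nu+1}\}$ for a universal $c>0$.
Since $\E\nu\le(1-\lambda)n+1\le2\gamma n+1$, Markov's inequality shows that the unconditional probability is at least $c'\min\{1,(R+1)/\sqrt{\gamma n}\}$.

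Now fix $R$ and let $\gamma n\to\infty$.
Let $B_k$ be the number of ones among the first $k$ independent choices.
By Kolmogorov's inequality, $\max_{k\le n}|B_k-(1-\lambda)k|\le(\gamma n)^{2/3}$ with probability $1-o(1)$.
The process stops when $2k-B_k\in\{n-1,n\}$, so on this event $\nu=\gamma n+O((\gamma n)^{2/3})$.
By Stirling's formula, the interval has probability at least $(\lfloor R\rfloor+1-o(1))\sqrt{2/(\pi\gamma n)}$.
\end{remark}

\section{Extension to normed spaces}\label{sec:normed}

The following conventions apply in this section and the next.
To prove Theorem~\ref{thm:kleitman} or~\ref{thm:cotype}, it suffices to prove the bound along an arbitrary sequence of instances with $n\to\infty$ in which $\lambda$ and $R$, and in the second case $q$ and $C_X$, are fixed.
The chain and the space may change with $n$, and implied constants may depend on the fixed parameters.
Write
\[
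S=\eps_1v_1+\cdots+\eps_nv_n,\qquad\cA=\{\|S-x_0\|\le R\},\qquad p=\Pr[\cA].
\]
We may assume that $p\ge n^{-2/3}$.
An estimate holds for \emph{most} indices if it holds uniformly on a set of $n-o(n)$ indices.
For example, if $\sum_jx_j^2=o(n)$, then $x_j=o(1)$ for most $j$.

Let $z$ and $\Sigma$ be the mean and the covariance matrix of $\eps$ conditioned on $\cA$.
Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $\Sigma$ with eigenvalue at most $\gamma/2$, and let $k$ be its rank.

\begin{claim}\label{claim:rank}
We have $k\le(64/\gamma)\log(1/p)=O(\log n)$.
\end{claim}
\begin{proof}
Let $G=\E\exp(-|\Pi(\eps-z)|^2/16)$.
Jensen's inequality on $\cA$ gives $G\ge p\,e^{-\gamma k/32}$.
For $0<c\le1$, let $Z_c=\frac\gamma{2c}\sin^2(\sqrt{c/8}\,g_1)$.
The inequalities $y^2-y^4/3\le\sin^2y\le y^2$ give $\E Z_c\ge7\gamma/128$ and $\E Z_c^2\le3\gamma/256$.
Hence
\[
\E e^{-Z_c}\le1-\E Z_c+\tfrac12\E Z_c^2\le e^{-3\gamma/64}.
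\]
The numbers $c_j=|\Pi e_j|^2$ sum to $k$.
Eq.~\eqref{eq:gauss} with $\rho^2=8$ and Theorem~\ref{thm:bl} therefore give $G\le e^{-3\gamma k/64}$, and the claim follows.
\end{proof}

Define $T:\R^n\to X$ by $Te_j=v_j$, and put $T'=T(I-\Pi)$ and $v_j'=T'e_j$.
If $L\in X^*$ has norm at most $1$, then $|\Sigma^{1/2}T^*L|^2=\operatorname{Var}(L(S)\mid\cA)\le R^2$.
Thus $\|T\Sigma^{1/2}\|\le R$.
Let $H$ be the matrix that inverts $\Sigma$ on the range of $I-\Pi$ and vanishes on the range of $\Pi$.
Then $\|H\|\le2/\gamma$ and $T'=T\Sigma^{1/2}H^{1/2}$, so
\begin{equation}\label{eq:Tprime}
\|T'\|\le R\sqrt{2/\gamma}.
\end{equation}
For the other part of $T$, let $B=T(\Sigma+\kappa I)^{1/2}$ and $W=(\Sigma+\kappa I)^{-1/2}\Pi$.
If $\kappa>0$ is small enough, depending on the instance, then
\begin{equation}\label{eq:factor}
T\Pi=BW,\qquad\|B\|\le R+1,\qquad\E\big[|W(\eps-z)|^2\mid\cA\big]\le k.
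\end{equation}

\begin{lemma}\label{lem:line}
There are a unit vector $u\in X$ and real numbers $a_j$ such that $\|v_j-a_ju-v_j'\|=o(1)$ for most $j$.
For any choice of $L\in X^*$ with $\|L\|\le1$, we have $L(v_j)=a_jL(u)+o(1)$ for most $j$.
\end{lemma}
\begin{proof}
Consider Lemma~\ref{lem:gauss} with $w_j=We_j$, $x=Wz$, $\rho^2=k+1$, $r=1/\log n$ and $m=\lceil n^{3/4}\rceil$.
By Eq.~\eqref{eq:factor} and Jensen's inequality, $G\ge p/\sqrt e$.
If the hypothesis of part (b) held, we would have $p=O(n^{-3/4}\log^3n)$, which is false for large $n$.
So most $w_j$ are within $1/\log n$ of one line through the origin.
Since $Bw_j=v_j-v_j'$, applying $B$ proves the first statement.
The second follows from the first, because $\sum_jL(v_j')^2\le\|T'\|^2=O(1)$.
\end{proof}

In a space of finite cotype, the vectors $v_j'$ turn out to be negligible.

\begin{proof}[Proof of Theorem~\ref{thm:cotype}]
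Let $X_0$ be the span of the $v_j$.
For $y\in\R^n$, choose measurably a functional $\Phi(y)$ in the unit ball of $X_0^*$ that takes the value $\|T'y\|$ at $T'y$.
Let $L_j=\E[g_j\Phi(g)]$, and define $V:\R^n\to X_0^*$ by $Ve_j=L_j$.
Theorem~\ref{thm:pisier} gives $\E\|Vg\|=O(\log n)$.
We have $\E[(H\eps)_j(\eps-z)\mid\cA]=\Sigma He_j=(I-\Pi)e_j$, and $\|T(\eps-z)\|\le2R$ on $\cA$.
Therefore
\[
\E\|T'g\|=\sum_jL_j(v_j')=\E\big[(VH\eps)\big(T(\eps-z)\big)\mid\cA\big]\le2R\,\E\big[\|VH\eps\|\mid\cA\big].
\]
By Eq.~\eqref{eq:hoeffding}, Theorem~\ref{thm:talagrand} applies to $\sqrt\gamma\,\eps$.
With $s=\log n$ it gives
\[
\E\big[\|VH\eps\|\mid\cA\big]\le p^{-1/s}\big(\E\|VH\eps\|^s\big)^{1/s}=O\big(\sqrt{\log n}\big)\,\E\|VHg\|.
\]
The vector $\|H\|g$ is distributed as $Hg$ plus an independent centered Gaussian vector, so $\E\|VHg\|\le\|H\|\,\E\|Vg\|$.
Altogether, $\E\|T'g\|=O(\log^{3/2}n)$.

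Jensen's inequality gives $\E\|\sum_jr_jv_j'\|\le\sqrt{\pi/2}\,\E\|T'g\|$ for independent signs $r_j$.
By the cotype inequality, $\sum_j\|v_j'\|^q=O(\log^{3q/2}n)$, and so $\|v_j'\|=o(1)$ for most $j$.
Choose $L\in X^*$ with $\|L\|=L(u)=1$.
Lemma~\ref{lem:line} shows that $|L(v_j)|\ge1-o(1)$ for most $j$.
On $\cA$ we have $|L(S)-L(x_0)|\le R$.
After rescaling, the theorem follows from Lemma~\ref{lem:scalar} with any fixed radius strictly between $R$ and $\lfloor R\rfloor+1$.
\end{proof}

\section{Kleitman's theorem for reversible chains}

Kleitman's theorem relies on the fact that changing one sign moves the sum by at least $2$.
Along a Markov chain, a sign may be almost determined by the other signs, so we cannot simply change it.
The next lemma provides a substitute at the level of conditional means.
It is the only place where reversibility is used, and its last step is the usual reflection positivity argument.

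\begin{lemma}\label{lem:flip}
In Setting~\ref{setting}, suppose that the chain is reversible, and let $\delta>0$.
There is a constant $c=c(\lambda,\delta)>0$ such that for every $1<i<n$ there are events $\cE_i^+$ and $\cE_i^-$, determined by $(Y_{i-1},Y_i,Y_{i+1})$ and of probability at least $c$, with
\[
\big|\E[\eps\mid\cE_i^+]-\E[\eps\mid\cE_i^-]-2e_i\big|\le\delta.
\]
\end{lemma}
\begin{proof}
For a state $y$, define $F(y)\in[-1,1]^n$ by $F(y)_i=0$ and $F(y)_j=(A^{|j-i|-1}f_j)(y)$ for $j\ne i$.
By reversibility and the Markov property, $\E[\eps_j\mid Y_{i-1},Y_i,Y_{i+1}]$ equals $F(Y_{i-1})_j$ when $j<i$ and $F(Y_{i+1})_j$ when $j>i$.

For $\ell\ge1$, the mean under $\mu$ of $\sum_{|j-i|>\ell}F(y)_j^2$ is at most $2\lambda^{2\ell}/(1-\lambda^2)$.
So for some $\ell=\ell(\lambda,\delta)$, this sum is at most $(\delta/8)^2$ outside a set of states of measure at most $(1-\lambda)/2$.
By discretizing the coordinates with $|j-i|\le\ell$, we partition the remaining states into at most $M=M(\lambda,\delta)$ classes, each of whose images under $F$ has diameter at most $\delta/2$.

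For each class $U$ and either sign,
\[
\Pr[Y_{i-1}\in U,\ \eps_i=\pm1]\ge\frac12\sum_{y\in U}\mu_y\big(1-|Af_i(y)|\big).
\]
Since $\|Af_i\|_{L_1(\mu)}\le\lambda$, the right-hand sides sum over the classes to at least $(1-\lambda)/4$.
Fix a class $U$ for which the right-hand side is at least $(1-\lambda)/(4M)$, and let
\[
\cE_i^\pm=\{Y_{i-1}\in U,\ \eps_i=\pm1,\ Y_{i+1}\in U\}.
\]
The two conditional means differ by exactly $2$ in coordinate $i$.
Their restrictions to the coordinates $j<i$ are averages of restrictions of vectors in $F(U)$, so they differ by at most $\delta/2$.
The same holds for the coordinates $j>i$.

Given $Y_i$, the states $Y_{i-1}$ and $Y_{i+1}$ are independent and identically distributed.
Hence, by Jensen's inequality,
\[
\Pr[\cE_i^\pm]=\E\big[\Pr[Y_{i-1}\in U,\ \eps_i=\pm1\mid Y_i]^2\big]\ge\Big(\frac{1-\lambda}{4M}\Big)^2.\qedhere
\]
\end{proof}

We will use these events after conditioning on a subset of $\cA$.
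The following covariance estimate shows that such conditioning has little effect on most of them.

\begin{claim}\label{claim:cov}
For $1<i<n$, let $\psi_i$ be a function of $(Y_{i-1},Y_i,Y_{i+1})$ with mean zero and $|\psi_i|=O(1)$.
Then the covariance matrices of the families $(\psi_i)_i$ and $(\psi_i\eps_j)_{i,j}$ have operator norm $O(1)$.
\end{claim}
\begin{proof}
It suffices to bound the absolute row sums.
If $a\le b$, the correlation between a function of $(Y_j)_{j\le a}$ and a function of $(Y_j)_{j\ge b}$ is at most $\lambda^{b-a}$ in absolute value.
Thus, with $\lambda_1=\max\{\lambda,1/2\}$, two of the variables $\psi_i,\eps_j$ whose indices differ by $D$ have covariance $O(\lambda_1^D)$.
This handles the first family.

For the second, write
\[
\operatorname{Cov}(\psi_i\eps_j,\psi_{i'}\eps_{j'})=\E[\psi_i\psi_{i'}]\E[\eps_j\eps_{j'}]+\E[\psi_i\eps_{j'}]\E[\eps_j\psi_{i'}]+\kappa_4,
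\]
where the cumulant $\kappa_4$ is the joint fourth moment minus the three products over pairings.
The first two terms have bounded absolute sums over $(i',j')$.
If the four indices have diameter $D$, they split into two groups separated by at least $D/3$.
Factoring each expectation across this gap changes it by $O(\lambda_1^{D/3})$, and after this change the terms of $\kappa_4$ cancel.
So $\kappa_4=O(\lambda_1^{D/3})$, which also has a bounded sum over $(i',j')$.
\end{proof}

\begin{lemma}\label{lem:condition}
Fix $c,\eta>0$.
For $1<i<n$, let $\cE_i$ be an event determined by $(Y_{i-1},Y_i,Y_{i+1})$ with probability at least $c$.
Let $\cB\subseteq\cA$ have probability at least $\eta p$.
Then for most $i$ the event $\cB\cap\cE_i$ has positive probability, and
\[
\big\|\E[S\mid\cB\cap\cE_i]-\E[S\mid\cB]-T'\E[\eps\mid\cE_i]\big\|=o(1).
\]
\end{lemma}
\begin{proof}
Write $\E_\cB$ for expectation conditioned on $\cB$, and put
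\[
\psi_i=\frac{\mathbf 1_{\cE_i}}{\Pr[\cE_i]}-1,\qquad z_\cB=\E_\cB\eps,\qquad y_i=\E_\cB[\psi_i(\eps-z_\cB)].
\]
Then $\E[\psi_i\eps]=\E[\eps\mid\cE_i]$.
Also, $1+\E_\cB\psi_i$ is positive exactly when $\cB\cap\cE_i$ has positive probability, and in that case
\begin{equation}\label{eq:ratio}
\E[S\mid\cB\cap\cE_i]-\E[S\mid\cB]=\frac{T'y_i+BWy_i}{1+\E_\cB\psi_i}.
\end{equation}

Suppose that a family $(\xi_\alpha)$ of mean-zero variables has a covariance matrix of norm $O(1)$.
By duality, $\sum_\alpha(\E[\xi_\alpha Z])^2=O(\E Z^2)$ for every random variable $Z$.
Replacing $Z$ by $Z\mathbf 1_\cB/\Pr[\cB]$ gives
\[
\sum_\alpha(\E_\cB[\xi_\alpha Z])^2=O(n^{2/3}\,\E_\cB Z^2).
\]
We apply this with $Z=1$ to the two families in Claim~\ref{claim:cov}, after centering.
We also apply it to $(\psi_i)$ with $Z$ equal to each coordinate of $W(\eps-z_\cB)$, noting that $\E_\cB|W(\eps-z_\cB)|^2\le\E_\cB|W(\eps-z)|^2\le k/\eta$.
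The results are
\begin{gather*}
\sum_i(\E_\cB\psi_i)^2=O(n^{2/3}),\qquad\sum_i\big|\E_\cB[\psi_i\eps]-\E[\eps\mid\cE_i]\big|^2=O(n^{2/3}),\\
\sum_i|Wy_i|^2=O(n^{2/3}\log n).
\end{gather*}
By Eq.~\eqref{eq:mean}, $|z_\cB|^2=O(\log n)$ and $|\E[\eps\mid\cE_i]|=O(1)$.
It follows that $\E_\cB\psi_i$, $|y_i-\E[\eps\mid\cE_i]|$ and $|Wy_i|$ are all $o(1)$ for most $i$.
Since $T'$ and $B$ have norm $O(1)$, Eq.~\eqref{eq:ratio} gives the lemma.
\end{proof}

We can now find a single functional to which the scalar bound applies.

\begin{proof}[Proof of Theorem~\ref{thm:kleitman}]
Let $\sigma=1-R$, and fix $\eta\in(0,1/4)$.
Take the events $\cE_i^\pm$ from Lemma~\ref{lem:flip} with $\delta=\sigma\sqrt{\gamma/2}$, so that $\|T'\|\delta\le\sigma$ by Eq.~\eqref{eq:Tprime}.

Let $\cB^+,\cB^-\subseteq\cA$ be any events of probability at least $\eta p$, and let $D=\E[S\mid\cB^+]-\E[S\mid\cB^-]$.
By convexity, the means of $S$ on any two subsets of $\cA$ of positive probability are within $2R$ of each other.
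Apply this to $\cB^+\cap\cE_i^\pm$ and $\cB^-\cap\cE_i^\mp$.
Lemmas~\ref{lem:flip} and~\ref{lem:condition} then show that, for most $i$ and for both signs,
\begin{equation}\label{eq:key}
\|D\pm2v_i'\|\le2R+\sigma+o(1)=2-\sigma+o(1).
\end{equation}
In particular, the choice $\cB^\pm=\cA$ gives $\|v_i'\|\le1-\sigma/2+o(1)$ for most $i$.

Take $u$ and $a_j$ from Lemma~\ref{lem:line}.
Let $J$ be a set of $n-o(n)$ indices on which both this bound on $\|v_i'\|$ and the first statement of Lemma~\ref{lem:line} hold.
For $i\in J$, choose a sign $s_i$ with $s_ia_i=|a_i|$, and a functional $L_i$ of norm $1$ with $L_i(s_iv_i)=\|v_i\|$.
Then
\begin{equation}\label{eq:norming}
|a_i|L_i(u)+L_i(s_iv_i')\ge1-o(1).
\end{equation}
For large $n$, it follows that $L_i(u)>0$ for every $i\in J$.
Let $I$ consist of the $\lceil\eta n\rceil$ indices in $J$ for which $|a_i|$ is smallest, and define
\[
L=\frac1{|I|}\sum_{i\in I}L_i,\qquad\alpha=L(u)\max_{i\in I}|a_i|.
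\]
By Lemma~\ref{lem:line}, $|L(v_j)|\ge\alpha-o(1)$ for at least $(1-\eta-o(1))n$ indices $j$.
By Eq.~\eqref{eq:norming}, the average of $L_i(s_iv_i')$ over $I$ is at least $1-\alpha-o(1)$.

We now make a second choice of events.
Let $\theta^-$ be the smallest number and $\theta^+$ the largest number for which
\[
\cB^-=\cA\cap\{L(S)\le\theta^-\}\qquad\text{and}\qquad\cB^+=\cA\cap\{L(S)\ge\theta^+\}
\]
have probability at least $\eta p$.
Then $\Pr[\theta^-\le L(S)\le\theta^+]\ge(1-2\eta)p$, and $h=(\theta^+-\theta^-)/2$ lies in $[0,R]$.
By Eq.~\eqref{eq:key}, we have $L_i(D+2s_iv_i')\le2-\sigma+o(1)$ for all but $o(|I|)$ indices $i\in I$.
For the exceptional indices the left-hand side is $O(1)$.
Averaging over $I$ gives
\[
2h\le L(D)\le2-\sigma-2(1-\alpha)+o(1)=2\alpha-\sigma+o(1).
\]
So for large $n$, at least $(1-\eta-o(1))n$ indices satisfy $|L(v_j)|\ge h+\sigma/3$.

Apply Lemma~\ref{lem:scalar} to the numbers $L(v_j)/(h+\sigma/3)$ with the fixed radius $1/(1+\sigma/3)<1$, which is at least $h/(h+\sigma/3)$.
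We obtain
\[
(1-2\eta)p\le(1+o(1))\sqrt{\frac2{\pi\gamma(1-\eta)n}}.
\]
Since $\eta$ can be arbitrarily small, the theorem follows.
\end{proof}

\section{A counterexample for non-reversible chains}

It remains to prove Theorem~\ref{thm:counter}.
Our signs will be close to the second differences of a bounded sequence, which forces their local averages to be small.
This is the principle behind second-order sigma-delta quantization (see~\cite{DD03}).
The small errors that we allow are what give the chain a spectral gap.

Fix a positive integer $K$, and let $\delta=1/K^2$.
Call a periodic sequence $y:\Z\to\delta\Z$ \emph{admissible} if, for all $i$ and $j$,
\[
|y(i)|\le8,\quad|y(i)-y(j)|\le8,\quad|y(i+1)-y(i)|\le2,\quad y(i+2)-2y(i+1)+y(i)=\pm1.
\]
Shifts and negatives of admissible sequences are admissible.

\begin{claim}\label{claim:slopes}
Every element of $\delta\Z\cap[-2,2]$ equals $y(1)-y(0)$ for some admissible $y$.
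\end{claim}
\begin{proof}
Let $\theta\in\delta\Z\cap[0,1)$, and build a sequence in blocks, starting at height $0$.
If the current height is negative, append the increments $\theta,\theta+1$.
Otherwise append the increments $\theta,\theta-1,\theta-2,\theta-1$.
Consecutive increments always differ by $\pm1$.
The heights at the ends of blocks stay in $[-4,3)$, and all heights stay in $[-4,4]$.

There are finitely many possible heights, so the sequence of blocks and heights is eventually periodic.
Blocks of the first kind strictly increase the height and blocks of the second kind strictly decrease it, so a period contains both kinds.
Repeating this period gives an admissible sequence in which each of $\theta-2,\theta-1,\theta,\theta+1$ is an increment.
Shifts give all values in $\delta\Z\cap[-2,2)$, and negation gives the value $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
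Let $P$ be a common period of finitely many sequences that realize all the values in Claim~\ref{claim:slopes}.
Let $\cU$ be the finite set of admissible sequences with period $P$.
Join distinct $y,y'\in\cU$ by an edge if $|y(0)-y'(0)|\le\delta$ and $|y(1)-y'(1)|\le\delta$.
This graph is connected.
Indeed, adding the constants $\pm\delta$ repeatedly takes any $y$ to $y-y(0)$ without leaving $\cU$.
Among the sequences with $y(0)=0$, the values of $y(1)$ fill $\delta\Z\cap[-2,2]$, so these sequences lie in one component.

Let $\Delta$ be the Laplacian of the graph, and let $Q=I-\Delta/(2|\cU|)$.
The matrix $Q$ is symmetric, stochastic and positive semidefinite, and its eigenvalue $1$ is simple.
One step of our chain replaces $y$ by its shift $y(\cdot+1)$ and then moves according to $Q$.
The shift permutes $\cU$, so the uniform distribution $\mu$ is stationary and $\|A-E_\mu\|=\|Q-E_\mu\|<1$.
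Let every $f_j$ be the function $y\mapsto y(2)-2y(1)+y(0)$, which has mean zero because $\cU=-\cU$.

Put $h_j=Y_j(0)$.
At every step, $|Y_{j+1}(0)-Y_j(1)|\le\delta$ and $|Y_{j+1}(1)-Y_j(2)|\le\delta$.
Hence
\[
|\eps_j-(h_{j+2}-2h_{j+1}+h_j)|\le4\delta.
\]
Let $w(j)=\max\{0,1-|j|/K\}$, so that $\sum_jw(j)=K$.
For $K<i\le n-K$, summation by parts gives
\begin{equation}\label{eq:tent}
\Big|\sum_{j=1}^nw(j-i)\eps_j\Big|\le\frac{|h_{i+1-K}-2h_{i+1}+h_{i+1+K}|}{K}+4\delta K\le\frac{36}K.
\end{equation}

Define $v_j\in\ell_\infty^n$ by $(v_j)_i=w(j-i)$ when $K<i\le n-K$, and by $(v_j)_i=\mathbf 1_{i=j}$ for the other values of $i$, of which there are at most $2K$.
Then $\|v_j\|_\infty=1$.
Let $x_0$ vanish on the coordinates $K<i\le n-K$, and let it equal the most likely pattern of the signs $\eps_i$ on the other coordinates.
By Eq.~\eqref{eq:tent},
\[
\Pr[\|\eps_1v_1+\cdots+\eps_nv_n-x_0\|_\infty\le36/K]\ge4^{-K}
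\]
for every $n$.
We finish by taking $K\ge72/R$ and mapping these vectors into $X$ with Theorem~\ref{thm:mp}.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:char}}\label{app:char}

We factor the transition matrix through the square root of the operator $E_\mu+\lambda(I-E_\mu)$ of Le\'on and Perron~\cite{LP04}.
This factorization has been used to bound moment generating functions~\cite{FJS21,Ka26}.
We apply it with an imaginary exponent.

\begin{proof}[Proof of Lemma~\ref{lem:char}]
We work in the complex space $L_2(\mu)$.
We may assume that $\lambda>0$, since the case $\lambda=0$ follows by taking a limit.
Let
\[
D=E_\mu+\sqrt\lambda\,(I-E_\mu),\qquad M=E_\mu+\lambda^{-1}(A-E_\mu).
\]
The matrix $A$ fixes constants and preserves the space of mean-zero functions.
Hence $A=DMD$ and $\|M\|\le1$.
Let $U_j$ be multiplication by $\exp(\ii\theta_jf_j)=\cos\theta_j+\ii f_j\sin\theta_j$.
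Since $D$ is self-adjoint and $D\mathbf 1=\mathbf 1$,
\[
\Big|\E\exp\Big(\ii\sum_j\theta_j\eps_j\Big)\Big|=|\langle\mathbf 1,U_1AU_2\cdots AU_n\mathbf 1\rangle|\le\prod_j\|DU_jD\|.
\]

The functions $\mathbf 1$ and $f_j$ are orthonormal, and both $D$ and $U_j$ preserve their span and its orthogonal complement.
On the complement, $DU_jD$ has norm at most $\lambda$.
On the span, it has the matrix
\[
\begin{pmatrix}\cos\theta_j&\ii\sqrt\lambda\sin\theta_j\\\ii\sqrt\lambda\sin\theta_j&\lambda\cos\theta_j\end{pmatrix}.
\]
Let $a\ge b$ be the squares of the singular values of this matrix.
Its determinant and its Hilbert-Schmidt norm give
\[
ab=\lambda^2,\qquad a+b=1+\lambda^2-(1-\lambda)^2\sin^2\theta_j.
\]
Thus $(1-a)(1-b)=(1-\lambda)^2\sin^2\theta_j$.
Because $DU_jD$ is a contraction, we have $a\le1$, and so $b\ge\lambda^2$.
It follows that
\[
1-a\ge\frac{(1-\lambda)^2}{1-\lambda^2}\sin^2\theta_j=\gamma\sin^2\theta_j.
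\]
Finally, $a\ge\lambda^2$, so $\|DU_jD\|^2=a\le1-\gamma\sin^2\theta_j$.
This proves the first inequality of the lemma, and the second follows from $1-y\le e^{-y}$.
\end{proof}

\end{document}
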